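# The Cost of Closing the Loop in Selective Strong Structural Resilient Co-Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cheapest choice of actuators, sensors and communication links for which no regular realization of a zero/nonzero/arbitrary descriptor pattern has a fixed mode after any $k$ failures. Popli et al. treated this problem under a structural assumption on the pattern, using devices attached to single states. We allow arbitrary $n\times n$ patterns, any $k$, and state-dependent actuation and sensing costs. Suppose that no link costs more than actuating or sensing a state, and that $3(k+1)n$ actuators and as many sensors are available. We prove that the optimum then lies between the sum of the two open-loop optima and $O((\log n/\log\log n)^2)$ times that sum. For every fixed $k$, this order is attained. Devices attached to several states are essential: designs without them can be polynomially more expensive, even under the earlier assumption. If all costs equal one and every realization is regular, the factor is at most $48$.

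## I. Introduction

The control architecture of a large network is often installed before its parameters are known, and it must keep working when components fail. Strong structural systems theory [2] addresses the uncertainty by asking for properties that hold for every realization of a pattern. For feedback under information constraints, the relevant property is the absence of fixed modes [10]. It depends jointly on the actuators, the sensors and the links between them. Controllability and observability are necessary for it, so the costs of securing them separately add up to a lower bound. We ask how much more must be paid to close the loop.

Popli, Pequito, Kar, Aguiar and Ilić [1] posed this co-design problem for regular descriptor systems. Their Theorems 5, 7 and 9 pair dedicated actuators with dedicated sensors, and superpose $k+1$ such designs to withstand $k$ failures. These theorems rest on their Assumption 1, which requires that the columns in certain blocks of a stair form can be made proportional. Without it, no bound on the loss is given. Later, Jia et al. [3] characterized strong structural controllability for all state-space patterns, and Shali et al. [4] gave sufficient conditions for regular descriptor patterns. Resilient versions have been studied through zero forcing [5], [6], and minimum actuator placement is NP-hard [7]. All of these later results concern the open loop. Feedback selection and its resilient variants have been studied for generic parameters [8], [9], which does not give a guarantee for every realization. We know of no closed-loop result in the strong structural setting beyond [1].

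This paper makes three contributions.

1. For arbitrary patterns, we turn resilient open-loop placements into a resilient closed-loop design. When link costs are bounded by device costs, the cost grows by a factor $O((\log n/\log\log n)^2)$, uniformly in $k$.
2. For each fixed $k$, we prove a matching lower bound, and we show that dedicated designs can be polynomially worse than the optimum.
3. For unit costs and patterns whose realizations are all regular, we reduce the factor to a constant.

The combinatorial methods come from circuit complexity. Gál et al. [11] proved that encoding a good error-correcting code in depth two takes $\Theta(n(\log n/\log\log n)^2)$ wires. Our construction adapts their use of one detector for each range of support sizes, together with selective families [13] and dispersers [12]. Our lower bound adapts the degree-class arguments of [11], [12]. What we add is the reduction, in both directions, between such networks and fixed modes, and a two-sided network that tolerates failures and arbitrary nonzero gains.

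Section II states the problems and Section III the results. Section IV gives an example, and Section V concludes. Proofs are in the Appendix.

## II. Problem Formulation

Consider the system

$$E\dot x=Ax+Bu,\qquad y=Cx,\qquad u=Ky,\qquad x\in\mathbb R^n .$$

A *pattern* $\bar X$ has entries $0$ (zero), $\times$ (nonzero) and $\otimes$ (arbitrary). We write $[\bar X]$ for the set of real matrices it describes. The plant is given by $n\times n$ patterns $\bar E,\bar A$. A realization $(E,A)\in[\bar E]\times[\bar A]$ is *regular* if $\det(A-\lambda E)\not\equiv0$. We assume that some regular realization has a finite eigenvalue, since otherwise nothing needs to be installed.

A *design* is a triple $(\bar B,\bar C,\bar K)$ of $\{0,\times\}$ patterns. Its *actuators* are the columns of $\bar B$, its *sensors* are the rows of $\bar C$, and its *links* are the pairs $(a,s)$ with $\bar K_{as}=\times$. We write $b_a$ for a column of $B$ and $c_s$ for a row of $C$. A real gain $K$ is *admissible* if it vanishes outside the links. A device is *dedicated* if it has one nonzero entry, and a design is dedicated if all its nonzero devices are.

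**Definition 1.** The triple $(\bar E,\bar A,\bar B)$ is *selective strong structural controllable* (SSSC) if $\operatorname{rank}[A-\lambda E\ \ B]=n$ for all regular realizations, all $B\in[\bar B]$ and all $\lambda\in\mathbb C$. This is the rank test for R-controllability [14]. *Observability* (SSSO) is defined by transposition. ◇

**Definition 2.** A design has a *selective strong structural fixed mode* (SSSFM) if there are a regular realization, $B\in[\bar B]$, $C\in[\bar C]$ and $\lambda\in\mathbb C$ such that $A-\lambda E+BKC$ is singular for every admissible $K$. ◇

This is the notion characterized in [1, Proposition 1].

Each $\times$ in row $i$ of $\bar B$ costs $W^B_i>0$. Each $\times$ in column $j$ of $\bar C$ costs $W^C_j>0$. The link $(a,s)$ costs $W^K_{as}\ge0$. We let $\rho$ be a number such that

$$W^K_{as}\le\rho\,\min_{i}\min\{W^B_i,W^C_i\}\qquad\text{for all }a,s.$$

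The costs are *homogeneous* if they all equal one. Given $k\ge0$, the problems of [1] are the following.

▷ $\mathcal P_1$ (*actuation*). Minimize the cost of $\bar B$, subject to SSSC after the deletion of any set of at most $k$ actuators.

▷ $\mathcal P_2$ (*sensing*). Minimize the cost of $\bar C$, subject to SSSO after the deletion of any set of at most $k$ sensors.

▷ $\mathcal P_3$ (*co-design*). Minimize the cost of $(\bar B,\bar C,\bar K)$, subject to having no SSSFM after the deletion of at most $k$ actuators, sensors and links in total.

We denote the optimal values by $\mathrm{OPT}_1$, $\mathrm{OPT}_2$ and $\mathrm{OPT}_3$. In [1], the number of devices of each kind is set to $(k+1)n$ to ensure feasibility. We leave this number free, and Remark 2 discusses the difference.

## III. Bounds for Minimum Cost Resilient Co-Design

We first express $\mathcal P_1$ and $\mathcal P_2$ as covering problems. We then connect their solutions by a sparse network and show that its overhead has the right order. Finally, we identify a case in which the overhead is constant.

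A *left eigenvector* of the pattern is a nonzero $w\in\mathbb C^n$ with $w^\top(A-\lambda E)=0$ for some regular realization and some $\lambda\in\mathbb C$. Right eigenvectors are defined likewise.

**Definition 3.** A *row cover* is a vector $\xi\in\{0,\dots,k+1\}^n$ such that $\sum_{i\in\operatorname{supp}w}\xi_i\ge k+1$ for every left eigenvector $w$. A *column cover* $\eta$ satisfies the same condition for right eigenvectors. We write $|\xi|=\sum_i\xi_i$. ◇

The next lemma is the analogue of the fort condition in [6, Proposition 2.10].

**Lemma 1.** $\mathrm{OPT}_1$ is the minimum of $W^B\cdot\xi$ over row covers, and $\mathrm{OPT}_2$ is the minimum of $W^C\cdot\eta$ over column covers. Moreover, $\mathrm{OPT}_3\ge \mathrm{OPT}_1+\mathrm{OPT}_2$. ◇

To move a mode of any multiplicity, it is enough to serve each pair of null vectors separately.

**Lemma 2.** Fix $Q\in\mathbb C^{n\times n}$, matrices $B,C$, and a set of links. Suppose that, for all nonzero $w,v$ with $w^\top Q=0$ and $Qv=0$, some link $(a,s)$ satisfies $w^\top b_a\ne0$ and $c_sv\ne0$. Then $Q+BKC$ is nonsingular for some admissible $K$. ◇

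We say that a set $F$ *isolates* a set $S$ if $|F\cap S|=1$. If the support of $b_a$ isolates the support of $w$, then $w^\top b_a\neq0$ whatever the nonzero values are. Put

$$\Lambda(\tau)=\Big(\frac{\ln\tau}{\ln\ln\tau}\Big)^2\quad(\tau\ge16),\qquad \Lambda(\tau)=\Lambda(16)\quad(\tau<16).$$

This function is nondecreasing. All constants in $O(\cdot)$ are absolute.

**Lemma 3 (Isolating network).** For integers $m\ge\kappa\ge1$, there are an indexed family $(F_a)$ of at most $3m$ subsets of $\{1,\dots,m\}$ and a set $\mathcal L$ of ordered pairs of indices with the following properties.

1. Each element lies in $O(\Lambda(m/\kappa))$ of the sets, and $|\mathcal L|=O(m\Lambda(m/\kappa))$.
2. For all $S,T\subseteq\{1,\dots,m\}$ of size at least $\kappa$, there are $\kappa$ pairs $(a,s)\in\mathcal L$ such that $F_a$ isolates $S$ and $F_s$ isolates $T$. These pairs have distinct first indices and distinct second indices.

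A randomized algorithm, polynomial in $m$, produces such a network with probability at least $1/2$. ◇

The network does not depend on the plant. Attaching it to two covers gives our main result.

**Theorem 1 (Co-design for arbitrary patterns).** There is an absolute constant $c$ with the following property. Let $\xi$ be a row cover, $\eta$ a column cover, and $m=\max\{|\xi|,|\eta|\}$. Then $\mathcal P_3$ has a feasible design with at most $3m$ actuators, at most $3m$ sensors, and cost at most

$$c\,(1+\rho)\,\Lambda\!\Big(\frac{m}{k+1}\Big)\,\big(W^B\cdot\xi+W^C\cdot\eta\big).$$

Given the covers, such a design is obtained with probability at least $1/2$ in time polynomial in $n$ and $k$. In particular, for all $\bar E,\bar A$ and $k$,

$$\mathrm{OPT}_1+\mathrm{OPT}_2\ \le\ \mathrm{OPT}_3\ \le\ c\,(1+\rho)\,\Lambda(n)\,(\mathrm{OPT}_1+\mathrm{OPT}_2).\tag{1}$$

◇

For the converse we use two families, both with $\rho=1$. Let $\mathbb I_r$ be the $r\times r$ diagonal pattern with $\times$ on its diagonal, and let $\otimes_r$ be the $r\times r$ pattern with all entries $\otimes$.

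**(a) Descriptor systems with homogeneous costs.** Let $r=\lfloor\sqrt n/2\rfloor$. The leading block of $\bar E$ is $\otimes_r$, and its other entries are zero. The pattern $\bar A$ has $\times$ in position $(n,n)$ and $\otimes$ elsewhere.

**(b) State-space systems with two cost levels.** Let $n=2r$ and

$$\bar E=\mathbb I_n,\qquad \bar A=\begin{bmatrix}\otimes_r&\mathbb I_r\\ \mathbb I_r&\otimes_r\end{bmatrix}.$$

Links cost $1$. Actuating or sensing a state costs $1$ for the first $r$ states and $r^2$ for the others.

**Theorem 2 (Lower bounds).** There is an absolute constant $c'>0$ such that, in both families, for all sufficiently large $r$ and all $k$:

1. $\mathrm{OPT}_1+\mathrm{OPT}_2\le2(k+1)r$;
2. $\mathrm{OPT}_3\ge c'\,r\,\Lambda(r)$;
3. every dedicated design that is feasible for $\mathcal P_3$ costs at least $r^2$. ◇

Since $\Lambda(r)=\Theta(\Lambda(n))$, Theorems 1 and 2 together give the following.

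**Corollary 1.** Fix $k$. Over instances of dimension $n$ with $\rho\le1$, the supremum of $\mathrm{OPT}_3/(\mathrm{OPT}_1+\mathrm{OPT}_2)$ is

$$\Theta\big((\log n/\log\log n)^2\big).$$

The best dedicated design exceeds $\mathrm{OPT}_3$ by a factor $\Omega(\sqrt n/\Lambda(n))$ in family (a), and by a factor $\Omega(n/\Lambda(n))$ in family (b). The constants in these lower bounds depend on $k$. ◇

**Remark 1.** In family (a), the pattern of $A-\lambda E$ has one $\times$, and all its other entries are $\otimes$. It therefore satisfies Assumption 1 of [1]. Up to permutation, it is the $n\times n$ version of the example used there to illustrate that assumption. For large $n$, the design of Theorem 1 for this family uses at most $3(k+1)r\le(k+1)n$ devices of each kind. Hence the dedicated designs of [1, Theorems 5, 7 and 9] need not be optimal under Assumption 1 alone. ◇

Family (a) has non-regular realizations, and family (b) has unequal costs. The next result shows that one of these features is needed for an unbounded ratio. A *triangle* is a square subpattern that can be permuted to triangular form with $\times$ on the diagonal. A *channel at $(i,j)$* consists of its own dedicated actuator in row $i$, its own dedicated sensor in column $j$, and a link between them.

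**Theorem 3.** Suppose that the costs are homogeneous and that every realization of $(\bar E,\bar A)$ is regular.

1. For every $k$, some dedicated design is feasible for $\mathcal P_3$ and costs at most $48(\mathrm{OPT}_1+\mathrm{OPT}_2)$.
2. Suppose also that $k=0$, and that $\bar A_{ij}\neq0$ whenever $\bar E_{ij}\ne0$. Obtain $\bar A^\lambda$ from $\bar A$ by writing $\otimes$ wherever $\bar E$ is not $0$, and let $n-z$ be the order of its largest triangle. Then $\mathrm{OPT}_3=3z$. Channels along any perfect matching between the rows and the columns outside a largest triangle form an optimal design. ◇

Part 2 is a short consequence of [3]. It gives a setting in which the pairing idea of [1] is exactly optimal without Assumption 1.

**Remark 2.** Our lower bounds hold under any limit on the number of devices. Theorem 1 needs at most $3(k+1)n$ devices of each kind. With homogeneous costs, the limit $(k+1)n$ of [1] can be restored. Indeed, placing $k+1$ channels at each diagonal position is always feasible, because $BKC$ can then be any multiple of the identity after $k$ failures. This design costs $3(k+1)n$, whereas any design that exceeds the limit costs more than $(k+1)n$. So (1) holds under that limit with $3c$ in place of $c$. ◇

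## IV. Illustrative Example

We show that superposing $k+1$ nonresilient designs can be wasteful even for ordinary networks with homogeneous costs. There is a constant $0<\varepsilon\le1/2$ such that, in almost every $5$-regular graph on $n$ vertices, each set $S$ with $|S|\le\varepsilon n$ has at least $\frac{11}{4}|S|$ neighbors outside $S$ [17, Section 4.6]. Take such a graph. Let $\bar E=\mathbb I_n$, and let $\bar A$ have $\otimes$ on the diagonal, $\times$ on the edges, and $0$ elsewhere.

At most $5|S|$ edges leave $S$. Hence, if $0<|S|\le\varepsilon n$, some outside vertex has exactly one neighbor in $S$, and $S$ cannot be the support of an eigenvector. The all-ones vector is therefore a row cover and a column cover whenever $k+1\le\varepsilon n$. For all such $k$, Theorem 3 gives

$$\mathrm{OPT}_3\le96n .$$

By the same theorem, a design for $k=0$ costs at least $3z$. We claim that $z\ge\sigma:=\lfloor\varepsilon n\rfloor$. This is clear if $n-z<\sigma$. Otherwise, put a largest triangle in upper triangular form and let $S$ be its last $\sigma$ rows. At least $n-z-\sigma$ columns vanish on $S$. The columns indexed by $S$ and its neighbors do not, so $\sigma+\frac{11}{4}\sigma\le z+\sigma$, which proves the claim.

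Thus $k+1$ superposed designs cost at least $3(k+1)\lfloor\varepsilon n\rfloor$. At $k+1=\lfloor\varepsilon n\rfloor$, this is quadratic in $n$, while the optimum is linear.

## V. Conclusions and Further Research

When links cost no more than devices, resilient co-design for arbitrary patterns reduces to actuator placement and sensor placement at a loss of $O((\log n/\log\log n)^2)$. For fixed $k$, no smaller order is possible relative to the open-loop costs.

These results do not compute $\mathrm{OPT}_3$ exactly in general, and finding optimal covers remains NP-hard. It would be useful to have a deterministic construction of the isolating network, the exact worst-case ratio when $k$ grows with $n$, and the best constant in Theorem 3.

## Appendix

**Proof of Lemma 1.** Let $\bar B$ be feasible for $\mathcal P_1$, or part of a feasible design for $\mathcal P_3$. Let $w$ be a left eigenvector. If at most $k$ actuators meet $\operatorname{supp}w$, deleting them gives $w^\top B=0$. The corresponding mode is then uncontrollable and fixed, a contradiction. Hence the numbers of nonzero entries in the rows of $\bar B$, truncated at $k+1$, form a row cover whose cost is at most that of $\bar B$.

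Conversely, given a row cover $\xi$, install $\xi_i$ dedicated actuators in row $i$. After $k$ deletions, one remains in $\operatorname{supp}w$, so $w^\top B\ne0$. Transposition gives the statements for sensors, and adding the two lower bounds gives the last claim. ∎

**Proof of Lemma 2.** Let $d$ be the nullity of $Q$. We may assume $d\geq1$. Choose invertible $P,R$ with $P^\top QR=\operatorname{diag}(0_d,I_{n-d})$. The first $d$ columns $U$ of $P$ and $V$ of $R$ are bases of the left and right kernels of $Q$. Choose an admissible $K$ that maximizes the rank of $G=U^\top BKCV$.

Suppose that $\alpha^\top G=0$ and $G\beta=0$ with $\alpha,\beta\ne0$. Apply the hypothesis to $w=U\alpha$ and $v=V\beta$. For the resulting link $(a,s)$, the vector $U^\top b_a$ is outside the column space of $G$, and $c_sV$ is outside its row space. Increasing $K_{as}$ by one adds their product to $G$ and so raises its rank, a contradiction.

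Thus $G$ is nonsingular, and

$$\det\big(P^\top(Q+\epsilon BKC)R\big)=\epsilon^d\det G+o(\epsilon^d)$$

is nonzero for small $\epsilon>0$. ∎

**Proof of Lemma 3.** Put $\tau=m/\kappa$ and $g=\max\{256,\lceil(\ln\tau)^{1/7}\rceil\}$. Let $L$ be the least integer $L\ge3$ with $g^L\ge\tau$. Both $L$ and $g^6$ are $O(\sqrt{\Lambda(\tau)})$.

*The sets.* They form levels $t=3,\dots,L$, and $n_t$ denotes the number of sets in level $t$. Level $3$ consists of two copies of every singleton, so $n_3=2m$.

For $4\le t\le L$, put $q_t=\lceil mg^{2-t}\rceil$. Since $g^{L-1}<m$ in this case, $q_t\le2mg^{2-t}$. Choose $16t$ independent uniformly random maps from $\{1,\dots,m\}$ to $\{1,\dots,q_t\}$. Level $t$ consists of all their fibers, including empty ones. Then

$$n_t=16t\,q_t\le32t\,mg^{2-t},\qquad \sum_{t\ge4}n_t\le160\,m/g^2\le m .$$

So there are at most $3m$ sets, and each element lies in $O(L^2)$ of them.

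We show that, except with probability less than $1/10$, the following holds.

$(*)$ Every $S$ with $|S|\ge\kappa$ has a level $t$ in which at least $\max\{2\kappa,\ n_t/g^3\}$ sets isolate $S$.

Write $\sigma=|S|$. If $\sigma\ge mg^{-3}$, level $3$ works. Otherwise, since $\sigma\geq\kappa\ge mg^{-L}$, there is $t\in\{4,\dots,L\}$ with $mg^{-t}\le\sigma<mg^{1-t}$.

Reveal the $16t\sigma$ values of the level-$t$ maps on $S$ one at a time. Call a value a *collision* if it repeats an earlier value of the same map. Given the past, a collision has probability at most $\sigma/q_t\le1/g$. The probability of at least $4t\sigma$ collisions is therefore at most

$$2^{16t\sigma}g^{-4t\sigma}\le g^{-2t\sigma}.$$

There are at most $(em/\sigma)^\sigma\le(eg^t)^\sigma$ sets of size $\sigma$. The probability that some $S$ has that many collisions at its level is thus at most $\sum_{t\ge4}\sum_{\sigma\ge1}(eg^{-t})^\sigma<1/10$.

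A fiber that contains $j\ge2$ elements of $S$ accounts for $j-1\ge j/2$ collisions. With fewer than $4t\sigma$ collisions, at least $16t\sigma-8t\sigma=8t\sigma$ fibers therefore isolate $S$. Finally, $8t\sigma\ge2\kappa$ and $8t\sigma\ge n_t/(4g^2)\ge n_t/g^3$. This proves $(*)$.

*The pairs.* For each ordered pair of levels $(t,t')$, put into $\mathcal L$ a sample of $4g^6(n_t+n_{t'})$ independent uniform pairs from the product of the two levels. Then $|\mathcal L|\le24g^6Lm$, which completes property 1.

Fix subfamilies of the two levels with at least $n_t/(2g^3)$ and $n_{t'}/(2g^3)$ members. The sample misses their product with probability at most $e^{-(n_t+n_{t'})}$. There are at most $2^{n_t+n_{t'}}$ choices of subfamilies. So every such product, for every pair of levels, meets $\mathcal L$, except with probability at most

$$\Big(\sum_t(2/e)^{n_t}\Big)^2<\frac13 .$$

Here we used $n_3\ge2$, and $n_t\ge16t$ for $t\ge4$.

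Both good events hold with probability greater than $1/2$. Given $S$ and $T$, take the isolating sets supplied by $(*)$ and select pairs greedily. While fewer than $\kappa$ pairs have been selected, at least half of the isolating sets on each side are unused. Their product meets $\mathcal L$, so another pair can be selected. This proves property 2. ∎

**Proof of Theorem 1.** Put $\kappa=k+1$. Since an eigenvector exists, $m\ge\kappa$. Take the network of Lemma 3.

Place $\xi_i$ row tokens at row $i$, and give the row tokens distinct labels in $\{1,\dots,m\}$. Separately, do the same for columns using $\eta$. Set $\bar B_{ia}=\times$ exactly when $F_a$ contains the label of a token at row $i$. Set $\bar C_{sj}=\times$ exactly when $F_s$ contains the label of a token at column $j$. The links are the pairs in $\mathcal L$.

Fix a regular realization, matrices $B\in[\bar B]$ and $C\in[\bar C]$, a number $\lambda$, and at most $k$ failures. Let $w,v$ be nonzero left and right null vectors of $Q=A-\lambda E$. Let $S$ and $T$ be the sets of labels of the row tokens in $\operatorname{supp}w$ and of the column tokens in $\operatorname{supp}v$. Both have size at least $\kappa$.

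Lemma 3 supplies $k+1$ links with distinct actuators and distinct sensors. Each failure disables at most one of them, so one link $(a,s)$ survives together with its devices. Since $F_a$ isolates $S$, the vector $b_a$ has exactly one nonzero entry in $\operatorname{supp}w$. Hence $w^\top b_a\ne0$, and likewise $c_sv\ne0$. By Lemma 2, applied to the surviving design, $\lambda$ is not fixed.

Write $\Lambda=\Lambda(m/\kappa)$. Row $i$ of $\bar B$ has $O(\Lambda\xi_i)$ nonzero entries, and column $j$ of $\bar C$ has $O(\Lambda\eta_j)$. There are $O(\Lambda m)$ links. As $m\le|\xi|+|\eta|$, they cost $O(\rho\Lambda)(W^B\cdot\xi+W^C\cdot\eta)$. This proves the cost bound. For (1), take optimal covers, and use Lemma 1 and $m\le\kappa n$. ∎

The proof of Theorem 2 needs a counting lemma, whose method follows [11], [12].

**Lemma 4.** Let $(b_a)$ be a finite family in $\mathbb R^r$, with weights $d_a\ge0$. Suppose that

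$$\sum_{a:\ w^\top b_a\ne0}d_a\ \ge\ r\qquad\text{for every nonzero }w\in\mathbb R^r.\tag{2}$$

Let $N$ be the sum of all the weights plus the total number of nonzero entries of the vectors. Then $N=\Omega(r\Lambda(r))$ as $r\to\infty$. ◇

**Proof.** Put $h=\lceil\ln^2r\rceil$ and $\Delta=\lfloor\ln r/(8\ln h)\rfloor$, and let $r$ be large. We may assume $N\le rh$.

Fix an integer $t$ such that $D=h^{3t}$ lies in $[r^{1/2},r^{3/4}]$. Call $b_a$ *heavy* if $d_a\ge D$, *medium* if $D/h^3\le d_a<D$, and *light* otherwise. We claim that the medium vectors have more than $r\Delta/4$ nonzero entries in total.

Suppose not. Call a coordinate *good* if it is nonzero in at most $4h$ vectors altogether and in at most $\Delta$ medium vectors. Each condition fails for at most $r/4$ coordinates, so at least $r/2$ coordinates are good.

Partition the medium vectors greedily into groups, closing a group when its weight reaches $r/(8\Delta)$. The last group may be lighter or empty. Since $D\le r/(8\Delta)$, each group has weight at most $r/(4\Delta)$. There are at most $8\Delta h+1\le h^2$ groups.

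Assign to each good coordinate a $\Delta$-tuple of groups, with repetitions allowed, that contains all medium vectors nonzero at that coordinate. There are at most $h^{2\Delta}\le r^{1/4}$ tuples. So at least $r^{3/4}/2$ good coordinates share one tuple. Select $H=\lfloor rh/D\rfloor+1$ of them. This is possible because

$$H\le2rh/D\le2h\sqrt r\le r^{3/4}/2 .$$

There are fewer than $H$ heavy vectors. Hence some nonzero $w$ supported on the selected coordinates is orthogonal to all of them. For this $w$, the medium vectors contribute at most $\Delta\cdot r/(4\Delta)=r/4$ to (2). The light vectors contribute at most $H\cdot4h\cdot D/h^3\le8r/h$. The total is less than $r$, a contradiction. This proves the claim.

There are at least $\ln r/(12\ln h)-1$ choices of $t$, and their medium classes are disjoint. Therefore

$$N\ \ge\ \frac{r\Delta}{4}\Big(\frac{\ln r}{12\ln h}-1\Big)=\Omega(r\Lambda(r)).\qquad ∎$$

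**Proof of Theorem 2.** Suppose that a left eigenvector $w$ vanishes on the first $r$ coordinates. In family (a), this gives $w^\top E=0$ and hence $w^\top A=0$, contradicting regularity. In family (b), the first $r$ columns of $A-\lambda E$ force $w=0$. The same arguments apply to right eigenvectors. So the vector equal to $k+1$ on the first $r$ coordinates and zero elsewhere is a row cover and a column cover. This proves part 1.

Now take a design with no SSSFM and cost less than $r^2$. Fix any $B\in[\bar B]$ and $C\in[\bar C]$. We claim the following.

$(**)$ For all nonzero real $w,v$ supported on the first $r$ coordinates, some link $(a,s)$ satisfies $w^\top b_a\ne0$ and $c_sv\ne0$.

If $(**)$ fails for $w,v$, then $w^\top BKCv=0$ for all admissible $K$. In each family, we construct a regular realization with a fixed mode at $0$.

*Family (a).* At most $r^2-1$ rows of $B$ are nonzero. Hence at least $n-r-r^2\ge n/2$ of the indices $r+1,\dots,n-1$ label zero rows of $B$. The same holds for zero columns of $C$. Put $f=\lfloor n/2\rfloor$, and choose invertible real matrices $P,R$ as follows.

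- The first column of $P$ is $w$, and its columns $2,\dots,f+1$ are unit vectors of such zero rows.
- The first column of $R$ is $v$, and its columns $f+2,\dots,n$ are unit vectors of such zero columns.

Set

$$E=wv^\top,\qquad A=P^{-\top}\operatorname{diag}(0,1,\dots,1)R^{-1}+\theta\,e_ne_n^\top .$$

For $\theta=0$, the coefficient of $\lambda$ in $\det(P^\top(A-\lambda E)R)$ is $-\|w\|^2\|v\|^2\ne0$. So, for all but finitely many $\theta$, the pencil is regular and $A_{nn}\ne0$. Fix such a $\theta$. Then $(E,A)$ is a regular realization.

Consider the block of $P^\top(A+BKC)R$ with rows $1,\dots,f+1$ and columns $1,f+2,\dots,n$. The diagonal term vanishes on this block. The $\theta$ term vanishes because the first $f+1$ columns of $P$ have last entry zero. The feedback term vanishes by the choice of the unit vectors and because $w^\top BKCv=0$. The height and width of this zero block add up to $n+1$. Hence $A+BKC$ is singular for every admissible $K$.

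*Family (b).* The design cannot afford any of the last $r$ states. Thus $BKC=\operatorname{diag}(F,0)$ for an $r\times r$ matrix $F$. Viewing $w,v$ in $\mathbb R^r$, we have $w^\top Fv=0$. Take $E=I$ and

$$A=\begin{bmatrix}M&I\\ I&M'\end{bmatrix},\qquad M=wv^\top,\qquad M'=\frac{vw^\top}{\|w\|^2\|v\|^2}.$$

Then $M'Mv=v$ and $M'Fv=0$. So $A+BKC$ annihilates the nonzero vector with blocks $v$ and $-(M+F)v$. This completes the proof of $(**)$.

If the design is dedicated, apply $(**)$ to $w=e_i$ and $v=e_j$ for all $i,j\le r$. This requires $r^2$ distinct links, contradicting the cost bound. Part 3 follows.

For a general design, let $d_a$ be the number of links at actuator $a$, and restrict all devices to the first $r$ coordinates. Fix $w\neq0$. By $(**)$, the sensors linked to actuators with $w^\top b_a\ne0$ have no common nonzero null vector in $\mathbb R^r$. There are therefore at least $r$ such sensors, and (2) holds. The cost is at least the number $N$ of Lemma 4. Designs of cost at least $r^2$ satisfy the bound trivially, so part 2 follows. ∎

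**Proof of Theorem 3.** We use three published facts.

- **(F1)** All real realizations of a pattern have full row rank if and only if the pattern has a triangle that uses every row. This is the colorability criterion of [3, Theorem 11], with the color changes listed in order.
- **(F2)** Let $Q\in\mathbb C^{n\times n}$. If $Q+T$ is singular for every real $T$ supported on a set $\Omega$ of positions, then there are sets $I,J$ with $\Omega\cap(I\times J)=\emptyset$ and
$$\operatorname{rank}Q[I,J]<|I|+|J|-n.\tag{3}$$
This is the determinantal Frobenius–König theorem [15].
- **(F3)** For every $\nu\geq1$, there is a $7$-regular bipartite multigraph with $\nu$ vertices on each side whose nontrivial eigenvalues have modulus at most $2\sqrt6$ [16, Theorem 1.1].

Let $U,V$ be sets on opposite sides of the graph in (F3), with $|U|+|V|>\nu$. Split their indicator vectors into constant and mean-zero parts. The number of edges between them satisfies

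$$e(U,V)\ \ge\ \frac{7|U||V|-2\sqrt6\sqrt{|U||V|(\nu-|U|)(\nu-|V|)}}{\nu}\ \ge\ \frac{2|U||V|}{\nu}\ \ge\ \min\{|U|,|V|\}.\tag{4}$$

Here we used $\nu-|U|<|V|$, $\nu-|V|<|U|$ and $7-2\sqrt6>2$.

Following [3], [4], we treat zero and nonzero modes separately. Put $\bar M_0=\bar A$. Let $\bar M_1$ have $0$ where both $\bar A$ and $\bar E$ have $0$, have $\times$ where one has $\times$ and the other has $0$, and have $\otimes$ elsewhere. Say that $\lambda$ has type $0$ if $\lambda=0$, and type $1$ otherwise.

Entrywise inspection shows two things. First, every matrix in $[\bar M_t]$ equals $A-tE$ for some realization, which is regular by hypothesis. Second, a triangle of $\bar M_t$ gives a nonsingular submatrix of $A-\lambda E$ for every realization and every $\lambda$ of type $t$.

*Part 1.* Take optimal covers $\xi,\eta$, and put

$$m=\max\{|\xi|,|\eta|\},\qquad \nu=\min\{|\operatorname{supp}\xi|,|\operatorname{supp}\eta|\},\qquad p=\lceil m/\nu\rceil .$$

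Fix a type $t$. In every matrix of $[\bar M_t]$, the rows outside $\operatorname{supp}\xi$ are independent, and so are the columns outside $\operatorname{supp}\eta$. By (F1), $\bar M_t$ has a triangle of order $n-\nu$. Let $X$ and $Y$ be the sets of rows and columns outside it. Install three groups of channels.

1. Put $\xi_i$ channels in each row $i$. Choose their columns in $Y$, using each column at most $p$ times overall.
2. Put $\eta_j$ channels in each column $j$. Choose their rows in $X$, using each row at most $p$ times overall.
3. Put $p$ channels on each edge of the graph in (F3), with sides $X$ and $Y$.

Since $p\nu<m+\nu\le|\xi|+|\eta|$, there are at most $8(|\xi|+|\eta|)$ channels.

Let $Q=A-\lambda E$ with $\lambda$ of type $t$, and let $I,J$ satisfy (3). Then

$$\operatorname{rank}Q[I,:]\le\operatorname{rank}Q[I,J]+n-|J|<|I|.$$

So $I$ contains the support of a left eigenvector, and $\sum_{i\in I}\xi_i\ge k+1$. Likewise $\sum_{j\in J}\eta_j\ge k+1$.

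The nonsingular triangle gives $\operatorname{rank}Q[I,J]\ge|I\setminus X|+|J\setminus Y|-(n-\nu)$. With (3), this shows that $U=I\cap X$ and $V=J\cap Y$ satisfy $|U|+|V|>\nu$.

Suppose that $|U|\le|V|$. Since $|Y\setminus J|<|U|$, the first group has at least $k+1-p|U|$ channels in $I\times J$. By (4), the third group has at least $p|U|$ channels there. If $|V|<|U|$, use the second group in place of the first. In both cases, $I\times J$ contains at least $k+1$ channels, and one survives any $k$ failures. By (F2), no mode of type $t$ is fixed.

Installing the channels for both types costs at most $3\cdot2\cdot8(|\xi|+|\eta|)=48(\mathrm{OPT}_1+\mathrm{OPT}_2)$.

*Part 2.* Here $\bar M_1=\bar A^\lambda$, and each of its triangles is nonsingular in $A-\lambda E$ for every $\lambda$, including $0$. Place channels along a perfect matching outside a largest triangle. In the closed-loop determinant, the coefficient of the product of all $z$ gains is a nonzero multiple of the determinant of the triangle. So the design is feasible, and it costs $3z$.

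Conversely, take a feasible design, and let $\bar B'$ consist of its $\ell$ actuators that have a link. An uncontrollable mode is fixed, so all realizations of $[\bar M_1\ \ \bar B']$ have full row rank. By (F1), this pattern has a triangle of order $n$. Delete the columns of that triangle that come from $\bar B'$, together with the rows of their diagonal entries. What remains is a triangle of $\bar M_1$ of order at least $n-\ell$. Hence $\ell\ge z$.

The design therefore has at least $z$ links. Applying the same argument to the nonzero columns of $\bar B$ and, by transposition, to the nonzero rows of $\bar C$ shows that each has at least $z$ nonzero entries. The cost is at least $3z$. ∎
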